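\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf A Short Proof of Asymptotic Normality for\\
Dynamic Causal Inference with Unstructured Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The internal representations of generative models can be used to estimate how the placement of a feature in a text or video affects its audience. Nakamura and Imai (2026) propose a cross-fitted estimator of such effects, and their main theorem gives it a Gaussian process limit. We give a short proof based on Taylor's theorem, Bernstein's inequality, and the multivariate central limit theorem. The original argument relies on two properties of the fitted functions that are missing from its list of assumptions. We show by example that the conclusion is false if either is dropped, and we prove the full conclusion under weaker forms of both. We also give necessary and sufficient conditions for the uniform linear expansion behind the theorem.
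\end{abstract}

\section{Introduction}

Texts and videos are consumed in order, so the effect of an argument or an image may depend on where it appears. Nakamura and Imai (2026), hereafter NI, study such effects with a dynamic version of GenAI-powered inference (GPI). They learn a low-dimensional \emph{deconfounder} for each segment and estimate the mean outcome $\Psi(\delta)$ when the odds of treatment in segment $s$ are multiplied by $\delta_s$. Inference rests on their Theorem~3, which states that the standardized estimator converges to a Gaussian process indexed by $\delta$.

The existing proof is long. It bounds a bracketing integral and then proves four lemmas. These introduce the estimand under the estimated intervention and two auxiliary families of regressions, propagate errors backward through the segments, and split one remainder into three more. An exact remainder formula and an empirical process argument are imported from Kennedy (2019).

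In this paper, we replace these steps with two observations. First, at any one data point the score is a smooth function of finitely many fitted numbers. Up to a squared error, its bias can therefore be read off from four partial derivatives, and no exact remainder is needed. Second, the intervention depends only on the treatment history, which takes finitely many values. The true scores thus span a finite-dimensional space, and their Gaussian process limit follows from the ordinary central limit theorem.

The calculation also shows that the statement of the theorem needs a correction. The original proof treats the learned deconfounder as adding no information about the treatment, and treats the fitted functions as Lipschitz in $\delta$. Neither property follows from the listed assumptions, and those assumptions alone do not imply the conclusion. We therefore first prove an expansion that uses neither property and contains an explicit bias term. We then obtain the full conclusion, uniformly in $\delta$, from weaker versions of the two properties.

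Section~\ref{sec:example} illustrates the role of the first property. Section~\ref{sec:method} describes the estimator and states the results, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs appear in the appendix and use no lemma of NI or of Kennedy (2019).

\paragraph{Related Literature.}
The estimand, score, estimator, and limiting process are due to NI; Nakamura et al.\ (2026) extend the framework to video. The closest earlier argument is that of Kennedy (2019), who introduced incremental interventions and whose proof NI adapt. Kallus and Uehara (2020) analyze related policies in reinforcement learning.

Our tools are standard. Bounding a cross-fitted bias by a Taylor expansion with a vanishing linear term is the Neyman orthogonality argument of Chernozhukov et al.\ (2018). Writing a longitudinal score as a sum of weighted residuals, and treating the weights as nuisance parameters in their own right, are familiar devices (Bang and Robins, 2005; Chernozhukov et al., 2022; D\'iaz et al., 2023). So is a union bound over a grid. Our contribution is to show that these suffice for the present theorem.

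Finally, it is known that representations of text can leak the treatment (Daoud et al., 2022; Neubrander et al., 2026), and that learned regressors can contribute a first-order error (Hahn and Ridder, 2013; Escanciano and P\'erez-Izquierdo, 2023; Christgau and Hansen, 2024). Our bias term is an instance of these phenomena.

\section{Motivating Example: A Text with Two Segments}\label{sec:example}

Let the treatments $W_1,W_2$ be fair coins, let $Z$ be uniform on $[0,1]$, and let $U$ be bounded with mean zero (possibly $U=0$), all independent. The two segments have representations $R_1=(W_1,Z)$ and $R_2=(W_2,U)$, and the outcome is $Y=W_2+U$. Then $Z$ and $U$ serve as deconfounders, and the outcome regression is $(w_2,u)\mapsto w_2+u$.

Suppose that a learner instead returns, for a small $\varepsilon$,
\begin{equation}\label{eq:leak}
\text{the deconfounder } U+\varepsilon W_2
\quad\text{and the regression } (w_2,x)\mapsto(1-\varepsilon)w_2+x .
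\end{equation}
This pair predicts $Y$ exactly, so it minimizes squared loss. However, its prediction under $w_2=w$ is off by $\varepsilon(W_2-w)$. Augmented weighting removes regression errors that depend only on the adjustment variables, whereas this error depends on the treatment actually received. We will see that it leaves a bias of order $\varepsilon$.

\section{The Dynamic GPI Methodology}\label{sec:method}

We now restate the framework of NI in compact notation and present the results.

\subsection{Setup}

We observe $N$ independent copies of $D=(S,\bar R_S,\bar W_S,Y)$, where bars denote histories. Here $S\in\{1,\ldots,T\}$ is the number of segments, $R_s$ is the internal representation of segment $s$, and $Y$ is a bounded outcome. In the model of NI, the binary treatment $W_s$ and the unobserved confounding features $U_s$ are functions of $R_s$, and
\begin{equation}\label{eq:ci}
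Y\indep \bar R_S\mid \bar W_S,\bar U_S,S,
\qquad
U_{s+1}\indep \bar R_s\mid \bar W_s,\bar U_s,S\quad(s<S).
\end{equation}
A quantity attached to segment $s$ is defined on $\{S\ge s\}$, and its expectations and norms are restricted to that event. For a probability $a$, we write $a[1]=a$ and $a[0]=1-a$.

\subsection{Causal estimand}

Let $p_s=\P(W_s=1\mid\bar W_{s-1},S\ge s)$. For $\delta=(\delta_1,\ldots,\delta_T)$, the intervention treats segment $s$ with probability
\[
q_s=\frac{\delta_sp_s}{\delta_sp_s+1-p_s}.
\]
We denote the first two derivatives of $q_s$ in $p_s$ by $\dot q_s=\delta_s/(\delta_sp_s+1-p_s)^2$ and $\ddot q_s$. The mean outcome under the intervention is given by the g-formula (Robins, 1986), namely $\Psi^*(\delta)=\E V_1^*$, where $V^*_{S+1}=Y$ and
\[
m_s^*(w)=\E[V^*_{s+1}\mid \bar W_{s-1},W_s=w,\bar U_s,S],
\qquad V_s^*=\sum_{w=0}^1 q_s[w]\,m_s^*(w).
\]

\subsection{Nonparametric identification}

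Let $F_s=(S,f^{[s]}(R_1,1),\ldots,f^{[s]}(R_s,s))$ collect the deconfounders used in the $s$th regression. They do not depend on $\delta$. Put $H_s=(\bar W_{s-1},F_1,\ldots,F_s)$ and $\pi_s=\pi_s(H_s)=\P(W_s=1\mid H_s)$. Starting from $V_{S+1}=Y$, define
\[
m_s(w)=m_s(\bar W_{s-1},w,F_s)=\E[V_{s+1}\mid\bar W_{s-1},W_s=w,F_s],
\qquad V_s=\sum_{w=0}^1 q_s[w]\,m_s(w).
\]
The identification formula of NI is $\Psi(\delta):=\E V_1$. We use the following parts of their definition of a deconfounder and their overlap condition.

\begin{assumption}[Deconfounder]\label{a:dec}
For some $c>0$ and all $s$, $w$, and $\delta$, almost surely,
\[
\E[V_{s+1}\mid S,\bar R_s]=m_s(W_s)
\qquad\text{and}\qquad
\pi_s[w]\ge c\,p_s[w].
\]
\end{assumption}

Treatment probabilities may equal zero or one. Since $p_s$ takes finitely many values, however, there is a constant $\kappa\in(0,1)$ such that, almost surely,
\begin{equation}\label{eq:kappa}
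\pi_s[w]\ge\kappa\ \text{ whenever } p_s[w]>0,
\qquad\text{and in particular}\qquad \pi_s[W_s]\ge\kappa .
\end{equation}

To equate $\Psi$ with $\Psi^*$, the identification proof of NI also asks that the deconfounder be separable from the treatment. The next result gives that requirement a precise form.

\begin{proposition}[Identification]\label{p:id}
Suppose that \eqref{eq:ci} and Assumption~\ref{a:dec} hold, and that $\P(W_s=w\mid\bar W_{s-1},F_s,\bar U_s)>0$ almost surely on $\{p_s[w]>0\}$ for all $s,w$. Then $\Psi=\Psi^*$.
\end{proposition}

See Appendix~\ref{app:id} for the proof. Some such requirement is needed. In Section~\ref{sec:example}, take instead $Y=U\sim\mathrm{Bernoulli}(1/4)$ and the deconfounder $U+W_2 \bmod 2$. Assumption~\ref{a:dec} holds, but $\Psi=1/2$ while $\Psi^*=1/4$. The results below concern $\Psi$, and Proposition~\ref{p:id} is needed only for their causal interpretation.

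\subsection{Estimation and inference}

Define
\[
\omega_s=\frac{q_s[W_s]}{\pi_s[W_s]},\qquad
A_s=\prod_{r=1}^s\omega_r,\qquad
\tilde m_s(w)=\E[A_{s-1}m_s(w)\mid\bar W_{s-1},S\ge s],
\]
with $A_0=1$, and let $d_s=\tilde m_s(1)-\tilde m_s(0)$. The score is
\begin{equation}\label{eq:score}
\varphi_\delta=V_1+\sum_{s=1}^S A_s\{V_{s+1}-m_s(W_s)\}
+\sum_{s=1}^S\dot q_s\,(W_s-p_s)\,d_s .
\end{equation}
Each summand has mean zero, by Assumption~\ref{a:dec} or the definition of $p_s$. Hence $\psi_\delta=\varphi_\delta-\Psi(\delta)$ is centered, and we write $\sigma^2(\delta)=\E\psi_\delta^2$. The first two terms of \eqref{eq:score} regroup as $A_SY+\sum_sA_{s-1}\{V_s-\omega_sm_s(W_s)\}$, so $\psi_\delta$ is exactly the function in Theorem~2 of NI.

Split the sample into a fixed number $K$ of folds of size $n=N/K$. For each fold, use the other folds to fit $\hat p_s$ and, for each $\delta$, the deconfounders and the functions $\pi_s,m_s,\tilde m_s$. Hats denote fitted values, so that $\hat\pi_s=\hat\pi_s(\hat H_s)$ and $\hat m_s(w)=\hat m_s(\bar W_{s-1},w,\hat F_s)$. As in NI, $\hat p_s$ and $\hat d_s$ are functions of $\bar W_{s-1}$ alone. The estimator $\hat\Psi(\delta)$ is the average of the $N$ held-out scores $\hat\varphi_\delta$.

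Let $\P_N$ denote the sample mean. Let $\E_k$ integrate over a new observation with the training data of fold $k$ held fixed, and let $\norm{\cdot}$ be the corresponding $L_2$ norm.

\begin{assumption}[Regularity Conditions]\label{a:reg}
The following hold for every fold and all $s,w$.
\begin{enumerate}
\item[(a)] $\delta$ ranges over $\Delta^T$, where $\Delta=[\delta_\ell,\delta_u]\subset(0,\infty)$, and $\inf_\delta\sigma(\delta)>0$.
\item[(b)] $\hat p_s,\hat\pi_s\in[0,1]$, and $Y$, $m_s(w)$, $\hat m_s(w)$, $\hat d_s$ are bounded by a constant $C$. With probability tending to one, $\hat\omega_s\le C$ at all observations and all $\delta$.
\item[(c)] The functions $\pi_s$ and $m_s$ are Lipschitz in the deconfounders, uniformly in $\delta$. The supremum over $\delta$ of each of the following is $o_p(N^{-1/4})$:
\begin{gather*}
\norm{\hat p_s-p_s},\qquad \norm{\hat F_s-F_s},\qquad \norm{\hat\pi_s-\pi_s(\hat H_s)},\\
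\norm{\hat m_s(w)-m_s(\bar W_{s-1},w,\hat F_s)},\qquad \norm{\hat d_s-d_s}.
\end{gather*}
\end{enumerate}
\end{assumption}

This is Assumption~8 of NI in the form that their proof uses: the norms condition on the training data, the bound on the weights is simultaneous, and the rates hold for both values of $w$. We do not need their separate sample overlap condition.

These assumptions determine the estimator up to the bias term $B_N=K^{-1}\sum_kb_k$, where
\begin{equation}\label{eq:bias}
b_k(\delta)=\E_k\sum_{s=1}^S\sum_{w=0}^1
A_{s-1}\bigl(q_s[w]-\omega_s\one\{W_s=w\}\bigr)\{\hat m_s(w)-m_s(w)\}.
\end{equation}

\begin{theorem}[Asymptotic Expansion]\label{t:exp}
Under Assumptions~\ref{a:dec} and~\ref{a:reg}, for any nonrandom finite sets $\Gamma_N\subset\Delta^T$ with $\log|\Gamma_N|=o(\sqrt N)$,
\[
\max_{\delta\in\Gamma_N}
\bigl|\hat\Psi(\delta)-\Psi(\delta)-\P_N\psi_\delta-B_N(\delta)\bigr|=o_p(N^{-1/2}).
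\]
\end{theorem}

Appendix~\ref{app:exp} contains the proof. It remains to control $B_N$ and to pass from a grid to the whole cube. Let $\pi_s^\dagger=\E_k[W_s\mid H_s,\hat F_s]$ be the propensity score given both the true and the learned deconfounders.

\begin{assumption}[Fitted Functions]\label{a:fit}
The following hold for every fold and all $s,w$.
\begin{enumerate}
\item[(a)] (Limited leakage) $\sup_\delta\norm{\pi_s^\dagger-\pi_s}=O_p(N^{-1/4})$.
\item[(b)] (Continuity) With probability tending to one, the values of $\hat\omega_s$, $\hat m_s(w)$, and $\hat d_s$ at all observations are $L_N$-Lipschitz in $\delta$, for constants $L_N\ge1$ with $\log L_N=o(\sqrt N)$.
\end{enumerate}
\end{assumption}

NI do not list these conditions, but their proof uses stronger ones. Their Lemma~2 invokes a remainder formula in which the fitted regression is a function of the history that defines the true propensity score. Applying it with $\pi_s(H_s)$ amounts to assuming $\pi_s^\dagger=\pi_s$.\footnote{NI display their regression rates at $w=W_s$ and use them for both $w$. If $\pi_s^\dagger=\pi_s$, then \eqref{eq:kappa} makes the two forms equivalent on histories with $0<p_s<1$. On the other histories, the impossible treatment value drops out of the estimator when $\hat p_s$ is a sample proportion, as it is in their implementation.} Their Lemma~1 applies to the fitted scores a bracketing bound that was derived, from a fixed Lipschitz constant in $\delta$, only for the true scores.

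\begin{theorem}[Asymptotic Normality]\label{t:main}
Under Assumptions~\ref{a:dec}--\ref{a:fit},
\begin{equation}\label{eq:unif}
\sup_{\delta\in\Delta^T}\bigl|\hat\Psi(\delta)-\Psi(\delta)-\P_N\psi_\delta\bigr|=o_p(N^{-1/2}),
\end{equation}
and
\[
\frac{\sqrt N\{\hat\Psi(\cdot)-\Psi(\cdot)\}}{\sigma(\cdot)}
\xrightarrow{d}\mathbb G(\cdot)\quad\text{in }\ell^\infty(\Delta^T),
\]
where $\mathbb G$ is the centered Gaussian process with covariance $\E[\psi_\delta\psi_{\delta'}]/\{\sigma(\delta)\sigma(\delta')\}$. Convergence of the finite-dimensional distributions does not require Assumption~\ref{a:fit}(b).
\end{theorem}

We prove this in Appendix~\ref{app:main}. Suprema refer to the version of $\psi_\delta$ constructed there, which is continuous in $\delta$, and outer probabilities are used where necessary.

NI also reach their theorem through \eqref{eq:unif}. The next result shows that our argument covers every case in which that expansion is true.

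\begin{proposition}[Exact Conditions]\label{p:iff}
Let $\Gamma_N$ be a regular grid in $\Delta^T$ of mesh $1/N$, and let $\delta^\circ$ be a grid point nearest to $\delta$. Under Assumptions~\ref{a:dec} and~\ref{a:reg}, Equation~\eqref{eq:unif} holds if and only if both $\max_{\Gamma_N}|B_N|$ and $\sup_\delta|\hat\Psi(\delta)-\hat\Psi(\delta^\circ)|$ are $o_p(N^{-1/2})$.
\end{proposition}

Its proof is part of Appendix~\ref{app:main}.

\section{Counterexamples}\label{sec:counter}

We return to Section~\ref{sec:example} to show that neither part of Assumption~\ref{a:fit} can be deleted. Take $\Delta=[2,3]$. Assumption~\ref{a:dec} holds with $p_s=\pi_s=1/2$, and
\[
\Psi(\delta)=\Psi^*(\delta)=m_1(w)=q_2=\frac{\delta_2}{1+\delta_2},
\qquad
\psi_\delta=\omega_1\{U+\dot q_2(W_2-\tfrac12)\}.
\]
In particular, $\inf_\delta\sigma(\delta)>0$. Use the fit \eqref{eq:leak} for the second segment, keep $Z$ for the first, and set $\hat p_s=\hat\pi_s=1/2$. Fit $m_1$ by least squares over constants and $\tilde m_s$ by saturated regression. All fitted values are bounded, and every error is $O(\varepsilon+N^{-1/2})$ in root mean square, uniformly in $\delta$. For $0\le\varepsilon\le N^{-1/3}$, Assumption~\ref{a:reg} and Assumption~8 of NI therefore hold, as does Assumption~\ref{a:fit}(b).

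\paragraph{Leakage.}
Let $\varepsilon=N^{-1/3}$. The error in $\hat m_1$ is constant and contributes nothing to \eqref{eq:bias}. Since $\hat m_2(w)-m_2(w)=\varepsilon(W_2-w)$ vanishes at $w=W_2$,
\[
B_N(\delta)=\varepsilon\,\E[\omega_1(W_2-q_2)]=\varepsilon(\tfrac12-q_2).
\]
At $\delta_2=3$, Theorem~\ref{t:exp} gives $\sqrt N(\hat\Psi-\Psi)=-N^{1/6}/4+O_p(1)$. Asymptotic normality thus fails even at a single $\delta$.

\paragraph{Discontinuity in $\delta$.}
Let $\varepsilon=0$, so that Theorem~\ref{t:main} applies. Choose a map $\delta_2\mapsto I(\delta_2)$ from $[2,3]$ onto the finite subsets of $[0,1]$. Now add to $\hat m_1(1)$ the indicator that $Z$ lies in $I(\delta_2)$ and is not a training value. This changes no training loss, saturated regression, or $L_2$ error, so Assumptions~\ref{a:dec}, \ref{a:reg}, and~\ref{a:fit}(a) still hold. For every sample, however, some $\delta_2$ has $I(\delta_2)=\{Z_i:W_{i1}=0\}$. At that value, $\hat\Psi$ almost surely increases by $q_1\P_N(1-W_1)$, which tends to $q_1/2\ge1/3$. The modified estimator is not even uniformly consistent.

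\section{Conclusion}\label{sec:conclusion}

The Gaussian limit of the dynamic GPI estimator follows from one Taylor expansion, one union bound, and a finite-dimensional central limit theorem. The expansion also isolates the one direction in which the score is not orthogonal: regression errors that carry information about the treatment received. Squared loss cannot detect such errors. We have not shown that any particular neural network satisfies Assumption~\ref{a:fit}, and designing a learner that provably does is a natural next step.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Theoretical Proofs}

The symbol $\lesssim$ hides constants that do not depend on $N$, $\delta$, or the data.

\subsection{Proof of Proposition~\ref{p:id}}\label{app:id}

Suppose that $V_{s+1}=V^*_{s+1}$ almost surely, as is true for $s=S$. Conditioning on $(S,\bar R_s)$ and using Assumption~\ref{a:dec} and \eqref{eq:ci} gives $m_s(W_s)=m_s^*(W_s)$. Hence, for each $w$,
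\[
0=\E\bigl[\one\{W_s=w\}\,|m_s(w)-m_s^*(w)|\bigr]
=\E\bigl[\P(W_s=w\mid\bar W_{s-1},F_s,\bar U_s)\,|m_s(w)-m_s^*(w)|\bigr].
\]
So $m_s(w)=m_s^*(w)$ almost surely on $\{q_s[w]>0\}=\{p_s[w]>0\}$, and $V_s=V_s^*$. Backward induction gives $V_1=V_1^*$. \qed

\subsection{Proof of Theorem~\ref{t:exp}}\label{app:exp}

Fix a fold $k$ and condition on its training data. For given $(\delta,S,\bar W_S,Y)$, regard \eqref{eq:score} as a function $\Phi(\theta)$ of the finite vector
\[
\theta=\bigl(\omega_s,\ d_s,\ p_s,\ m_s(0),\ m_s(1)\bigr)_{s\le S},
\]
in which the $\omega_s$ are \emph{free coordinates}. Thus $\varphi_\delta=\Phi(\theta)$ and $\hat\varphi_\delta=\Phi(\hat\theta)$.

\paragraph{Step 1: The size of $\hat\theta-\theta$.}
By \eqref{eq:kappa}, we may enlarge $C$ so that it bounds every coordinate of $\theta$. Replace $\hat\omega_s$ by $\min(\hat\omega_s,C)$, read as $C$ if $\hat\pi_s[W_s]=0$. By Assumption~\ref{a:reg}(b), this leaves $\hat\Psi$ unchanged with probability tending to one. The map $(a,b)\mapsto\min(a/b,C)$ is bounded on $[0,1]^2$ and Lipschitz where $b\ge\kappa/2$. Since $\pi_s[W_s]\ge\kappa$, considering separately the cases $|\hat\pi_s-\pi_s|\le\kappa/2$ and $|\hat\pi_s-\pi_s|>\kappa/2$ gives
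\[
|\hat\omega_s-\omega_s|\lesssim|\hat p_s-p_s|+|\hat\pi_s-\pi_s|.
\]
By Assumption~\ref{a:reg}(c) and the triangle inequality, $\norm{\hat\pi_s-\pi_s}$ and $\norm{\hat m_s(w)-m_s(w)}$ are $o_p(N^{-1/4})$ uniformly in $\delta$. Therefore,
\begin{equation}\label{eq:rho}
\rho:=\sup_\delta\norm{\hat\theta-\theta}=o_p(N^{-1/4}).
\end{equation}

\paragraph{Step 2: The bias.}
Both $\theta$ and $\hat\theta$ lie in the box where $p_s\in[0,1]$ and the other coordinates are in $[-C,C]$. The only denominators in $\Phi$ are powers of $\delta_sp_s+1-p_s\ge\min(1,\delta_\ell)$. So $\Phi$ and its first two derivatives in $(\delta,\theta)$ are uniformly bounded on this box. By Taylor's theorem, $h_\delta=\Phi(\hat\theta)-\Phi(\theta)$ satisfies
\begin{equation}\label{eq:taylor}
|h_\delta|\lesssim|\hat\theta-\theta|\lesssim1,
\qquad
\bigl|h_\delta-\nabla\Phi(\theta)\cdot(\hat\theta-\theta)\bigr|\lesssim|\hat\theta-\theta|^2 .
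\end{equation}
The partial derivatives are
\begin{align*}
\partial\Phi/\partial\omega_s
&=A_{s-1}\sum_{t=s}^S\Bigl(\prod_{s<r\le t}\omega_r\Bigr)\{V_{t+1}-m_t(W_t)\},\\
\partial\Phi/\partial d_s
&=\dot q_s(W_s-p_s),\\
\partial\Phi/\partial p_s
&=\dot q_s\bigl[A_{s-1}\{m_s(1)-m_s(0)\}-d_s\bigr]+\ddot q_s(W_s-p_s)d_s,\\
\partial\Phi/\partial m_s(w)
&=A_{s-1}\bigl(q_s[w]-\omega_s\one\{W_s=w\}\bigr).
\end{align*}
In the first line, the $t$th term has mean zero given $(S,\bar R_t)$ by Assumption~\ref{a:dec}, and $\hat\omega_s-\omega_s$ is a function of $(S,\bar R_t)$. The second and third lines have mean zero given $\bar W_{s-1}$ and $S\ge s$, by the definitions of $p_s$ and $d_s$, and both $\hat d_s-d_s$ and $\hat p_s-p_s$ are functions of $\bar W_{s-1}$. Hence only the last line contributes to $\E_k[\nabla\Phi(\theta)\cdot(\hat\theta-\theta)]$, and its contribution is \eqref{eq:bias}. It follows from \eqref{eq:rho} and \eqref{eq:taylor} that
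\begin{equation}\label{eq:moments}
\sup_\delta|\E_kh_\delta-b_k(\delta)|+\sup_\delta\E_kh_\delta^2
\lesssim\rho^2=o_p(N^{-1/2}).
\end{equation}

\paragraph{Step 3: The sampling error.}
We use Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma~2.2.9): the mean of $n$ independent centered variables, each bounded by $M$ and with variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(2v+2Mt/3)\}$.

Let $\bar h_\delta$ be the mean of $h_\delta$ over fold $k$. By \eqref{eq:taylor}, we may take $M$ to be a constant. By \eqref{eq:moments}, we may take $v=N^{-1/2}$ for all $\delta$, on a set of training samples whose probability tends to one. On that set, for each $\eta>0$ there is a constant $c_\eta>0$ such that
\[
\P\Bigl(\max_{\delta\in\Gamma_N}|\bar h_\delta-\E_kh_\delta|>\eta N^{-1/2}
\Bigm|\text{training data}\Bigr)
\le2|\Gamma_N|\,e^{-c_\eta\sqrt N}\longrightarrow0 .
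\]
Together with \eqref{eq:moments}, this gives $\max_{\Gamma_N}|\bar h_\delta-b_k(\delta)|=o_p(N^{-1/2})$. The average of $\bar h_\delta$ over the $K$ folds is $\hat\Psi(\delta)-\P_N\varphi_\delta$, and $\P_N\varphi_\delta=\Psi(\delta)+\P_N\psi_\delta$. \qed

\subsection{Proofs of Theorem~\ref{t:main} and Proposition~\ref{p:iff}}\label{app:main}

\paragraph{Step 1: The Gaussian limit of the true scores.}
Call a family of random variables indexed by $\delta$ \emph{elementary} if, for each $\delta$, it almost surely equals $a(\delta)^\top\xi(D)$. Here $a:\Delta^T\to\mathbb R^J$ is nonrandom and Lipschitz, $J$ is finite, and $\xi$ is bounded and free of $\delta$. This class is closed under sums, products, and conditional expectations given variables that do not depend on $\delta$.

Because $\bar W_{s-1}$ takes finitely many values, $q_s[w]$ and $\dot q_s$ are elementary, and by \eqref{eq:kappa} so is $\omega_s$. For this step, set $m_s(w)=0$ where $p_s[w]=0$. This does not alter $V_s$ or $\varphi_\delta$, since there $q_s[w]=0$, $W_s\ne w$, and $W_s=p_s$ almost surely. Where $p_s[w]>0$, Assumption~\ref{a:dec} gives
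\[
m_s(w)=\E[\one\{W_s=w\}V_{s+1}\mid H_s]\,/\,\pi_s[w],
\qquad \pi_s[w]\ge\kappa .
\]
By backward induction from $V_{S+1}=Y$, all $m_s(w)$ and $V_s$ are elementary. Hence so are $d_s$ and $\varphi_\delta$.

Take the version $\varphi_\delta=a(\delta)^\top\xi$. By the multivariate central limit theorem, $\sqrt N(\P_N\xi-\E\xi)$ converges to a centered normal vector $\zeta$ with the covariance matrix of $\xi$. The linear map $z\mapsto a(\cdot)^\top z/\sigma(\cdot)$ is continuous from $\mathbb R^J$ to $\ell^\infty(\Delta^T)$, so
\begin{equation}\label{eq:oracle}
\frac{\sqrt N\,\P_N\psi_\delta}{\sigma(\delta)}
\xrightarrow{d}\mathbb G(\delta):=\frac{a(\delta)^\top\zeta}{\sigma(\delta)}
\quad\text{in }\ell^\infty(\Delta^T).
\end{equation}
This process has the stated covariance.

\paragraph{Step 2: The bias term is negligible.}
In \eqref{eq:bias}, both $A_{s-1}$ and $\hat m_s(w)-m_s(w)$ are functions of $(H_s,\hat F_s)$. The remaining factor vanishes almost surely where $p_s[w]=0$. Elsewhere, its mean given $(H_s,\hat F_s)$ is $q_s[w](\pi_s[w]-\pi_s^\dagger[w])/\pi_s[w]$. By \eqref{eq:kappa}, \eqref{eq:rho}, the Cauchy--Schwarz inequality, and Assumption~\ref{a:fit}(a),
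\begin{equation}\label{eq:small}
\sup_\delta|b_k(\delta)|\lesssim\rho\sum_{s=1}^T\sup_\delta\norm{\pi_s^\dagger-\pi_s}=o_p(N^{-1/2}).
\end{equation}
Theorem~\ref{t:exp} with a fixed finite set, together with \eqref{eq:oracle}, now gives convergence of the finite-dimensional distributions.

\paragraph{Step 3: From a grid to the cube.}
Let $\Gamma_N$ be a regular grid of mesh at most $1/N$ with $\log|\Gamma_N|=o(\sqrt N)$, and let $\delta^\circ$ be a grid point nearest to $\delta$. By Step~1, $\P_N\varphi_\delta$ is Lipschitz in $\delta$ with a fixed constant. Theorem~\ref{t:exp} therefore gives, uniformly in $\delta\in\Delta^T$ and without Assumption~\ref{a:fit},
\begin{equation}\label{eq:grid}
\hat\Psi(\delta)-\Psi(\delta)-\P_N\psi_\delta
=B_N(\delta^\circ)+\{\hat\Psi(\delta)-\hat\Psi(\delta^\circ)\}+o_p(N^{-1/2}).
\end{equation}

Under Assumption~\ref{a:fit}, choose the mesh $1/(NL_N)$, for which $\log|\Gamma_N|\lesssim\log(NL_N)=o(\sqrt N)$. The first term on the right is uniformly $o_p(N^{-1/2})$ by \eqref{eq:small}. Since $\Phi$ has bounded derivatives, Assumption~\ref{a:fit}(b) makes the second term uniformly $O(1/N)$ with probability tending to one. This proves \eqref{eq:unif}. Because $\inf_\delta\sigma(\delta)>0$, Slutsky's lemma and \eqref{eq:oracle} complete the proof of Theorem~\ref{t:main}.

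For Proposition~\ref{p:iff}, sufficiency is immediate from \eqref{eq:grid}. Conversely, suppose that \eqref{eq:unif} holds. At grid points the second term in \eqref{eq:grid} vanishes, so $\max_{\Gamma_N}|B_N|=o_p(N^{-1/2})$. Equation~\eqref{eq:grid} then gives the same bound for the second term, uniformly in $\delta$. \qed

\end{document}
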